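\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{corollary}{\textbf{Corollary}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\rms}[1]{\|#1\|_{\E}}

\begin{document}
\title{To Send or to Keep: A Short Convergence Proof for Flexibly Compressed Federated Learning over Heterogeneous Devices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FL) on mobile devices saves communication by taking several local steps per round and uploading only part of each update. Li et al.\ gave a non-convex convergence bound for such a method in which each device picks its own sparsity and the batch size grows geometrically. We give a short, self-contained proof of this bound. A one-line induction in the root-mean-square norm controls the unsent updates, and one quadratic identity yields descent directly at a device's own model. All three terms of the bound improve, and the quadratic mean of the sparsities is replaced by their arithmetic mean. The printed statement needs some corrections, chiefly that the quantity bounded is the gradient of the global loss. We show by examples that it fails without them.
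\end{abstract}

\section{Introduction}
Devices in a wireless FL system have very different channels, so it is natural to let each decide how much to transmit. The FT-LSGD-DB algorithm of Li, Shi, Hou, Li, Pan and Han \cite{li} does this by combining local stochastic gradient descent (SGD), device-specific ${\rm Top}_k$ sparsification, error compensation and growing batches. Its convergence rate \cite[Theorem~1]{li} is the basis of their energy control scheme.

The existing proof, however, involves considerable bookkeeping. Following Basu et al.\ \cite{basu}, it uses five auxiliary sequences and three lemmas, two of them imported. Much of its length has two causes. It tracks the \emph{squared} compression error, which calls for Young's inequality with a tuned parameter and a geometric series. It also proves descent for the gradient at an auxiliary point, which must then be converted into a gradient at an actual iterate.

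Both detours can be avoided. This paper contributes the following.
\begin{itemize}
\item We prove the theorem with one auxiliary sequence, one induction and one identity. No result on local SGD or error compensation is invoked.
\item We keep the full range of learning rates and allow arbitrarily heterogeneous data. The coefficients $4$, $8$ and $32\delta^2+8$ of \cite{li} become $2$, $2$ and $22\bar\delta^2$, where $\bar\delta\le\delta$ are the arithmetic and quadratic means of the sparsities.
\item We identify the corrections that the printed statement needs and give counterexamples to the alternative readings.
\end{itemize}

Section II discusses earlier proofs, Section III states the algorithm and its rate, and Section IV compares the arguments. Section V concludes, and the Appendix contains the proof and the examples.

\section{Related Work}
Most analyses of error compensation, including ours, follow an auxiliary iterate that receives every gradient without delay. This is the perturbed iterate method of Mania et al.\ \cite{mania}, applied to sparsification by Stich et al.\ \cite{stich} and Alistarh et al.\ \cite{alistarh}. Karimireddy et al.\ \cite{karimireddy} wrote the iterate as ``model minus error'' and gave a concise non-convex proof for one device without local steps; see also \cite{framework}. We borrow that form. Basu et al.\ \cite{basu} treated many devices with local steps, bounding the local drift by the number of steps as in \cite{yu}. Their argument, adapted to unequal sparsities in \cite{li}, is the simplest we know for the present setting. Nadiradze et al.\ \cite{elastic} isolated the general principle that SGD converges when all local models stay near the auxiliary iterate.

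Other work changes the hypotheses. Li and Li \cite{lili} replaced the second moment bound by a heterogeneity bound, with a local learning rate that shrinks with the number of local steps. Berg Thomsen et al.\ \cite{tight} obtained tight rates for strongly convex losses.

Our two main steps also have antecedents. Unsquared error recursions were unrolled in \cite[Lemma~1]{alistarh}, whose non-convex analysis then returns to squares, and in \cite[Lemma~3]{bystrov} for updates of bounded length. We use the root-mean-square norm, so that the unsquared recursion itself gives the required second moment. Our descent step is a three-vector variant of the usual one for biased SGD \cite[Lemma~2]{biased}. For one device, it was already remarked in \cite{karimireddy} that a tighter analysis would recover the leading constants of plain SGD.

\section{Federated Learning with Flexible Compression}
\subsection{The Learning Algorithm}
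There are $M$ devices with losses $f_m:\mathbb{R}^d\to\mathbb{R}$. The global loss $F=\frac1M\sum_m f_m$ is bounded below by $F^*$. Device $m$ chooses $k_m\in\{1,\dots,d\}$ and has sparsity $\delta_m=d/k_m$. The operator ${\rm Top}_k$ keeps the $k$ coordinates of largest magnitude and sets the others to zero. Ties may be broken arbitrarily or all kept.

The server holds a model $w^{(t)}$. Device $m$ holds a model $\hw_m^{(t)}$ and an error $e_m^{(t)}$, with $\hw_m^{(0)}=w^{(0)}$ and $e_m^{(0)}=0$. Fix integers $H,b^{(0)}\ge1$ and a factor $\rho>1$. At iteration $t=0,\dots,T-1$, each device draws a mini-batch $\mathcal{D}_m^{(t)}$ of size $b^{(t)}=\lfloor\rho^tb^{(0)}\rfloor$ and computes
\[
q_m^{(t)}=\nabla f_m(\hw_m^{(t)};\mathcal{D}_m^{(t)}),\quad
\hw_m^{(t+\frac12)}=\hw_m^{(t)}-\eta q_m^{(t)}.
\]
If $H$ does not divide $t+1$, then $\hw_m^{(t+1)}=\hw_m^{(t+\frac12)}$, and the errors and the server model are unchanged. Otherwise the devices synchronize:
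\begin{equation}\label{sync}
\begin{aligned}
u_m^{(t)}&=e_m^{(t)}+w^{(t)}-\hw_m^{(t+\frac12)},\\
g_m^{(t)}&={\rm Top}_{k_m}(u_m^{(t)}),\qquad e_m^{(t+1)}=u_m^{(t)}-g_m^{(t)},\\
\hw_m^{(t+1)}&=w^{(t+1)}=w^{(t)}-\tfrac1M\textstyle\sum_j g_j^{(t)}.
\end{aligned}
\end{equation}
This is the method analyzed in \cite{li}. The pseudocode there evaluates the gradient at $w^{(t)}$ instead of $\hw_m^{(t)}$, and our proof covers that version too.

\subsection{Convergence Rate and Discussion}
\begin{assumption}[Smoothness]\label{a1}
Every $\nabla f_m$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Variance and second moment]\label{a2}
Mini-batches are drawn independently of each other and of $w^{(0)}$. For all $w$, $m$ and $t$, the vector $q=\nabla f_m(w;\mathcal{D}_m^{(t)})$ has mean $\nabla f_m(w)$ and satisfies
\[
\E\|q-\nabla f_m(w)\|^2\le\sigma^2/b^{(t)},\qquad \E\|q\|^2\le G^2.
\]
\end{assumption}

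Put $\Delta=\E F(w^{(0)})-F^*$, assumed finite, and
\[
\bar\delta=\frac1M\sum_m\delta_m,\qquad
\delta=\Big(\frac1M\sum_m\delta_m^2\Big)^{1/2}.
\]

\begin{theorem}\label{main}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $\eta=\theta\sqrt{M/T}\le\frac1{2L}$ with $\theta>0$. Draw $z_T$ uniformly from the $MT$ models $\hw_m^{(t)}$ with $0\le t<T$. Then
\begin{equation}\label{rate}
\begin{split}
\E\|\nabla F(z_T)\|^2\le{}&\frac{2\Delta}{\theta\sqrt{MT}}
+\frac{2\rho\theta L\sigma^2}{(\rho-1)b^{(0)}\sqrt M\,T^{3/2}}\\
&+22\bar\delta^2\,\frac{M\theta^2L^2G^2H^2}{T}.
\end{split}
\end{equation}
Since $\bar\delta\le\delta$, this implies the bound of \cite[Theorem~1]{li} term by term:
\begin{equation}\label{old}
\begin{split}
\E\|\nabla F(z_T)\|^2\le{}&\frac{4\Delta}{\theta\sqrt{MT}}
+\frac{8\rho\theta L\sigma^2}{(\rho-1)b^{(0)}\sqrt M\,T^{3/2}}\\
&+(4\delta^2+1)\frac{8M\theta^2L^2G^2H^2}{T}.
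\end{split}
\end{equation}
\end{theorem}
\begin{IEEEproof}
The full argument is in Appendix A.
\end{IEEEproof}

Our statement differs from the printed one in three places. Appendix B shows that each change is needed.
\begin{enumerate}
\item The left side is printed in \cite{li} as $\E\|z_T\|^2$ and described as a squared gradient norm. The appendix there expands it as the average of $\E\|\nabla f_m(\hw_m^{(t)})\|^2$. This average equals our left side when all $f_m$ coincide. In general neither printed quantity tends to zero.
\item Smoothness means a Lipschitz gradient. The proof in \cite{li} uses this property, although the assumption displayed there is one-sided.
\item The constant $\sigma^2$ is a variance per sample. The proof in \cite{li} uses the factor $1/b^{(t)}$, although the assumption displayed there omits it.
\end{enumerate}

The rate gives the following communication complexity.

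\begin{corollary}
Let $\Delta\le J^2$ with $J,\sigma>0$, and let $0<\varepsilon\le G^2$. Take $T=KH\ge2$, $\rho=\frac{T}{T-1}$ and $\theta^2=\frac{b^{(0)}J^2}{\sigma^2L}$. Then $\E\|\nabla F(z_T)\|^2\le\varepsilon$ whenever the number of rounds satisfies
\begin{equation}\label{rounds}
K\ge\frac{44\,b^{(0)}LG^2J^2}{\varepsilon\sigma^2}MH\bar\delta^2
+\frac{64L\sigma^2J^2}{\varepsilon^2b^{(0)}MH}.
\end{equation}
\end{corollary}
\begin{IEEEproof}
With these parameters the right side of (\ref{rate}) is
\[
4\sigma J\sqrt{L/(b^{(0)}MT)}+22\bar\delta^2\eta^2L^2G^2H^2.
\]
By (\ref{rounds}), each summand is at most $\varepsilon/2$. As $\varepsilon\le G^2$, the bound on the second also gives $\eta L\le\frac12$, so Theorem \ref{main} applies.
\end{IEEEproof}

The arithmetic mean matters when a few devices compress heavily. If $\delta_1=M$ and all other $\delta_m$ equal $1$, then $\delta^2\ge M$ while $\bar\delta^2<4$.

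\section{Comparison with the Earlier Proof}
Table \ref{tab} sets our argument beside that of \cite{li}, which follows \cite{basu}. The overall plan is the same, and the saving lies in the two central estimates.

First, the root-mean-square norm obeys the triangle inequality. A round of local steps adds at most $c=\eta GH$ to the size of the unsent update, and an upload takes size $2\delta_mc$ back to at most $2\delta_mc-c$. This is the whole error analysis. It is also shorter than the squared recursion used for $M=H=1$ in \cite{karimireddy}.

Second, identity (\ref{id}) produces the gradient at a device's model directly, so no conversion follows the descent step. The conversion in \cite{li} bounds $\|\nabla f_m(v)-\nabla F(v')\|$ by $L\|v-v'\|$, which fails for heterogeneous data. We compare each gradient map only with itself.

\begin{table}[t]
\caption{Ingredients of the two proofs}\label{tab}
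\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{2.0cm}|p{2.9cm}|p{2.3cm}|}
\hline
 & Proof in \cite{li} & This paper\\\hline
Auxiliary iterates & three families & one sequence\\\hline
Imported lemmas & two & none\\\hline
Error bound & tuned Young inequality, geometric series & one-line induction\\\hline
Descent & at the auxiliary point, then converted & one identity\\\hline
Coefficients & $4,\ 8,\ 32\delta^2+8$ & $2,\ 2,\ 22\bar\delta^2$\\\hline
\end{tabular}
\end{table}

\section{Conclusion}
We have derived the convergence rate of FT-LSGD-DB from an invariant bound on the unsent updates and a single quadratic identity. The shorter argument also gives smaller constants and shows that the average sparsity of the devices controls the cost of compression.

\section*{Appendix}
\subsection{Proof of Theorem \ref{main}}
Write $\rms{X}=(\E\|X\|^2)^{1/2}$, which is a norm on random vectors, and let $c=\eta GH$.

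\emph{1) The auxiliary sequence.} Define
\[
x^{(t)}=\frac1M\sum_j\big(\hw_j^{(t)}-e_j^{(t)}\big).
\]
Synchronization does not change this average: by (\ref{sync}), it equals $w^{(t)}-\frac1M\sum_ju_j^{(t)}$ both just before and just after. Only the local steps move it, so
\begin{equation}\label{virt}
x^{(0)}=w^{(0)},\qquad x^{(t+1)}=x^{(t)}-\frac{\eta}{M}\sum_jq_j^{(t)}.
\end{equation}

\emph{2) The induction.} Each of $\hw_m^{(t)}$ and $\hw_m^{(t+\frac12)}$ differs from $w^{(t)}$ by at most $H$ local steps, hence by at most $c$ in $\rms{\cdot}$. Since ${\rm Top}_{k_m}$ discards at most the $d-k_m$ smallest coordinates,
\[
\|u-{\rm Top}_{k_m}(u)\|\le\sqrt{1-\tfrac1{\delta_m}}\,\|u\|\le\big(1-\tfrac1{2\delta_m}\big)\|u\|.
\]
We claim that $\rms{e_m^{(t)}}\le(2\delta_m-1)c$ for all $t$. This holds at $t=0$, and the error changes only at a synchronization. There the claim gives $\rms{u_m^{(t)}}\le2\delta_mc$, and so
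\[
\rms{e_m^{(t+1)}}\le\big(1-\tfrac1{2\delta_m}\big)\,2\delta_mc=(2\delta_m-1)c.
\]
The triangle inequality now gives, for all $j$, $m$ and $t$,
\begin{equation}\label{dist}
\begin{aligned}
\rms{\hw_j^{(t)}-\hw_m^{(t)}}&\le2c,\\
\rms{x^{(t)}-\hw_m^{(t)}}&\le2c+(2\bar\delta-1)c\le3\bar\delta c.
\end{aligned}
\end{equation}

\emph{3) The identity.} Fix $m$ and $t$, and set
\[
p=\nabla F(\hw_m^{(t)}),\ \ a=\nabla F(x^{(t)}),\ \ h=\frac1M\sum_j\nabla f_j(\hw_j^{(t)}).
\]
These vectors have length at most $G$ by Assumption \ref{a2}. Since $p=\frac1M\sum_j\nabla f_j(\hw_m^{(t)})$, Assumption \ref{a1} and (\ref{dist}) give\footnote{If gradients are evaluated at $w^{(t)}$, take $h=\nabla F(w^{(t)})$. Then $\rms{h-p}\le Lc$, and nothing else changes.}
\begin{equation}\label{near}
\rms{h-p}\le2Lc,\qquad\rms{a-p}\le3\bar\delta Lc.
\end{equation}
Given the past, the $q_j^{(t)}$ are independent, so their average has mean $h$ and variance at most $\sigma^2/(Mb^{(t)})$. Write $F_t=\E F(x^{(t)})$. Applying $F(x+v)\le F(x)+\langle\nabla F(x),v\rangle+\frac L2\|v\|^2$ to (\ref{virt}) and using $\eta L\le\frac12$, we get
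\begin{equation}\label{desc}
\E\big[2\langle a,h\rangle-\tfrac12\|h\|^2\big]\le\frac{2(F_t-F_{t+1})}{\eta}+\frac{\eta L\sigma^2}{Mb^{(t)}}.
\end{equation}
Expanding the squares verifies the identity
\begin{multline}\label{id}
\|p\|^2+\tfrac12\|h+2(a-p)\|^2\\
=2\langle a,h\rangle-\tfrac12\|h\|^2+\|h-p\|^2+2\|a-p\|^2.
\end{multline}
Drop the second term on the left, take expectations, and insert (\ref{near}) and (\ref{desc}). As $4+18\bar\delta^2\le22\bar\delta^2$,
\[
\E\|\nabla F(\hw_m^{(t)})\|^2\le\frac{2(F_t-F_{t+1})}{\eta}+\frac{\eta L\sigma^2}{Mb^{(t)}}+22\bar\delta^2L^2c^2.
\]
Average over $m$ and $0\le t<T$. The first term telescopes, with $F_0-F_T\le\Delta$. For the second, $b^{(t)}\ge\rho^tb^{(0)}/2$ gives $\sum_t1/b^{(t)}\le2\rho/((\rho-1)b^{(0)})$. Hence
\[
\E\|\nabla F(z_T)\|^2\le\frac{2\Delta}{\eta T}+\frac{2\rho\eta L\sigma^2}{(\rho-1)b^{(0)}MT}+22\bar\delta^2L^2c^2.
\]
With $c=\eta GH$ and $\eta=\theta\sqrt{M/T}$, this is (\ref{rate}). \hfill$\blacksquare$

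\subsection{Counterexamples to the Other Readings}
These examples play no part in the proof. All have $d=L=\theta=\sigma=1$ and $w^{(0)}=0$, with $T\to\infty$. The first two use exact gradients and fixed $\rho$ and $b^{(0)}$. In both, $\Delta$ and $G$ stay bounded, so the right side of (\ref{old}) tends to $0$. Let $\phi(s)=s^2/2$ for $|s|\le1$ and $\phi(s)=|s|-\frac12$ otherwise.

\emph{1) The left side.} Take $M=2$, $H=1$ and $f_{1,2}(w)=\phi(w-1)\pm w/2$. Then $\hw_m^{(t)}=1-(1-\eta)^t$, so $\E|z_T|^2\to1$. Moreover, $\frac12(f_1'(w)^2+f_2'(w)^2)\ge\frac14$ for every $w$. Thus neither printed quantity obeys the bound.

\emph{2) One-sided smoothness.} Take $M=H=2$. Let $f_1'$ linearly interpolate the values $2,1$ at $-\eta,0$. Let $f_2'$ linearly interpolate $-\frac52,-\frac32,-\frac32,-\frac12$ at $-2,-1,1,2$. Extend both by constants. All slopes are at most $1$, so each $f_m$ satisfies the quadratic upper bound with $L=1$. Also $G=\frac52$ and $\Delta\le\frac12$. In every round the devices move from $0$ to $-3\eta$ and $3\eta$, and are averaged back to $0$. Since $F'(0)=-\frac14$, we have $\E F'(z_T)^2\ge\frac1{32}$.

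\emph{3) Variance per batch.} Take $M=H=1$, $b^{(0)}=T$ and $\rho=\frac T{T-1}$. Sample with replacement from the two losses $\phi(w)\pm\sqrt T\,w$, so that $F=\phi$, $\Delta=0$ and $G^2=2$. For $t<T$ the batch noise $\xi_t$ has variance $T/b^{(t)}\in[\frac13,1]$. If this were enough to take $\sigma=1$, the right side of (\ref{old}) would be $O(1/T)$.

The iterates agree with $y_0=0$, $y_{t+1}=(1-\eta)y_t-\eta\xi_t$ until this sequence leaves $[-1,1]$. Each $y_t$ is a weighted sum of independent signs, with $|y_t|\le\sqrt T$. Its variance is at most $\eta$, and at least $\eta/8$ once $t\ge1/\eta$. By Hoeffding's inequality, the sequence leaves $[-1,1]$ before time $T$ with probability at most $2T\exp(-\sqrt T/2)$. Hence, for $\sqrt T\le t<T$,
\[
\E F'(\hw_1^{(t)})^2\ge\eta/8-2T^2\exp(-\sqrt T/2).
\]
The left side of (\ref{old}) is therefore $\Omega(T^{-1/2})$, which exceeds $O(1/T)$ for large $T$.

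\begin{thebibliography}{99}
\bibitem{li} L. Li, D. Shi, R. Hou, H. Li, M. Pan, and Z. Han, ``To talk or to work: Flexible communication compression for energy efficient federated learning over heterogeneous mobile edge devices,'' arXiv:2012.11804, 2020.
\bibitem{basu} D. Basu, D. Data, C. Karakus, and S. Diggavi, ``Qsparse-local-SGD: Distributed SGD with quantization, sparsification, and local computations,'' arXiv:1906.02367, 2019.
\bibitem{mania} H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan, ``Perturbed iterate analysis for asynchronous stochastic optimization,'' \emph{SIAM J. Optim.}, vol. 27, 2017.
\bibitem{stich} S. U. Stich, J.-B. Cordonnier, and M. Jaggi, ``Sparsified SGD with memory,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{alistarh} D. Alistarh, T. Hoefler, M. Johansson, S. Khirirat, N. Konstantinov, and C. Renggli, ``The convergence of sparsified gradient methods,'' arXiv:1809.10505, 2018.
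\bibitem{karimireddy} S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi, ``Error feedback fixes SignSGD and other gradient compression schemes,'' arXiv:1901.09847, 2019.
\bibitem{framework} S. U. Stich and S. P. Karimireddy, ``The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication,'' arXiv:1909.05350, 2019.
\bibitem{yu} H. Yu, S. Yang, and S. Zhu, ``Parallel restarted SGD with faster convergence and less communication: Demystifying why model averaging works for deep learning,'' in \emph{Proc. AAAI}, 2019.
\bibitem{elastic} G. Nadiradze, I. Markov, B. Chatterjee, V. Kungurtsev, and D. Alistarh, ``Elastic consistency: A practical consistency model for distributed stochastic gradient descent,'' arXiv:2001.05918, 2020.
\bibitem{lili} X. Li and P. Li, ``Analysis of error feedback in federated non-convex optimization with biased compression,'' arXiv:2211.14292, 2022.
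\bibitem{tight} D. Berg Thomsen, A. Taylor, and A. Dieuleveut, ``A tight theory of error feedback algorithms in distributed optimization,'' arXiv:2605.31594, 2026.
\bibitem{bystrov} D. Bystrov, G. Chirkov, D. Medyakov, D. Bylinkin, and A. Beznosikov, ``Bridging compressed communication and local steps via spectral method in federated learning,'' arXiv:2610.23434, 2026.
\bibitem{biased} A. Ajalloeian and S. U. Stich, ``On the convergence of SGD with biased gradients,'' arXiv:2008.00051, 2020.
\end{thebibliography}
\end{document}
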